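# Comparison-based algorithms under smooth Gaussian priors: a dimension-free polynomial simulation of values and derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparison-based algorithms are known to be optimal when an adversary composes the fitness with an increasing function. We ask what this robustness costs when the fitness is drawn from a prior and nobody distorts it. The prior is any Gaussian process with $C^{20}$ paths on a compact convex domain, scaled so that its expected $C^{20}$ norm along segments is at most $1$. We show that every algorithm making $N$ adaptive exact linear measurements, such as values or derivatives, is matched within $\varepsilon$ in expected fitness by an algorithm making $(N/\varepsilon)^C$ comparisons. The exponent $C$ does not depend on the dimension, the mean or the covariance. It is large, and only queries are counted. For smooth non-Gaussian priors the loss can be exponential.

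## 1 Introduction

Evolutionary algorithms usually keep the order of the fitness values and discard the values. Gelly, Ruette and Teytaud [5] gave two justifications for this choice. On a class of functions closed under increasing transformations, a deterministic algorithm can be made comparison-based with no loss in the worst case. Under a prior, if the transformation is still adversarial, the optimal one-step decision depends on ranks only.

In both results the adversary has already made the values useless. Neither says how much is lost against the Bellman-optimal algorithm which sees the true fitness, an algorithm that [5] defines and leaves for later study. This paper bounds that loss.

The closest earlier results are the following.

- Counting arguments limit the convergence rate per comparison [15].
- On smooth convex functions, comparisons match values up to logarithmic factors [11].
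- On linear families, a number of comparisons polynomial in the number of parameters and in the precision suffices [4, 6].
- Global and Bayesian optimization from ranks is studied in [8, 10]. Regret bounds for kernel models with random preferences are given in [7].

These guarantees concern a particular class, or grow with the size of the model. A Gaussian landscape in dimension $d$ may have exponentially many relevant parameters, of which a good adaptive algorithm explores very few. To our knowledge, no earlier result competes with an arbitrary adaptive algorithm at a cost governed by that algorithm's own budget.

We obtain such a result for every sufficiently smooth Gaussian prior. The construction joins two ideas of [5]: feeding artificial values to a value-based algorithm, and sampling the posterior given the ranks (BREDA). Each queried point is matched by bisection with a point of equal fitness on a segment, called a *ruler*. The artificial value is read on the ruler, from a posterior sample.

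The log-determinant potential in the analysis is a standard tool for bandits [12, 14]. The resampling argument is in the spirit of [9]. Monotone warpings of Gaussian processes appear in [13].

Section 2 contains the results and proofs. Section 3 gives examples and shows that the Gaussian assumption cannot be removed.

## 2 The price of robustness under a Gaussian prior

We state the main theorem in 2.1 and reduce linear measurements to noisy values in 2.2. The comparison-based algorithm is defined in 2.3 and analyzed in 2.4. The proof is completed in 2.5.

**Notations:** We minimize over a compact convex set $D\subset\mathbb R^d$. For $u\in C^{20}(D)$, set
$$\|u\|=\max_{0\le j\le 20}\ \sup_{a,b\in D,\ t\in[0,1]}\Big|\frac{d^j}{dt^j}u(a+t(b-a))\Big|.$$

A *smooth Gaussian prior* is the law of
$$f=m+\sum_{i\le K}w_i\phi_i,\qquad E\|f\|\le 1 .$$
Here the $w_i$ are independent standard Gaussian variables and $K\le\infty$. If $K=\infty$, the series converges in mean in $C^{20}(D)$. After scaling, every Gaussian random element of $C^{20}(D)$ has this form [1].

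Algorithms know the prior, may be randomized, and have unlimited computing power. There are three kinds of queries:

- a *linear measurement* returns the exact value of a chosen continuous linear functional of $f$;
- a *noisy evaluation* returns $f(x)$ plus an independent $N(0,1)$ variable;
- a *comparison* returns $\mathrm{sign}(f(x)-f(x'))$.

The letter $C$ denotes absolute constants, and $P_V$ is the orthogonal projection on $V$.

For $K<\infty$ we write $f=f_w=m+\langle w,\phi\rangle$. Since $\langle w,\phi\rangle=(f_w-f_{-w})/2$, we have $E\|\langle w,\phi\rangle\|\le1$. Since $E|\langle w,u\rangle|=\sqrt{2/\pi}\,|u|$, it follows that
$$\phi\text{ and its first 20 derivatives along any segment have Euclidean norm at most }2.\tag{1}$$
The Gaussian Poincaré inequality then gives $E\sup f^2\le5$. This bound passes to $K=\infty$.

### 2.1 Main result

**Theorem 1.** *There is an absolute constant $C$ with the following property. Consider a smooth Gaussian prior, $\varepsilon\in(0,1/2]$, and an algorithm which makes $N\geq1$ adaptive linear measurements and outputs $X\in D$. Then some algorithm makes at most $(N/\varepsilon)^C$ comparisons, makes no other query, and outputs $\hat X$ with*
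$$E f(\hat X)\le E f(X)+\varepsilon .$$

Let $e_N$ be the infimum of $E[f(X)-\min f]$ over algorithms using $N$ exact values of $f$. Let $e_N^{\rm rob}$ be the infimum of $E\sup_g[f(X_g)-\min f]$, where $g$ is increasing and $X_g$ is computed from $N$ values of $g\circ f$. The second quantity is the multi-step version, for fitness loss, of the robust criterion of [5].

**Corollary.** *For every smooth Gaussian prior, every $\varepsilon\in(0,1/2]$ and every $M\ge 2(N/\varepsilon)^C$,*
$$e_M\le e_M^{\rm rob}\le e_N+\varepsilon .$$

**Proof:** The first inequality is obtained with $g$ equal to the identity. For the second, a comparison costs two evaluations and does not depend on $g$. $\square$

### 2.2 From linear measurements to noisy evaluations

This step uses no derivative of $f$.

**Theorem 2.** *In the setting of Theorem 1, assume $K<\infty$. Then some algorithm makes at most $CN^3\varepsilon^{-2}\log(1/\varepsilon)$ noisy evaluations and outputs $X'$ with $Ef(X')\le Ef(X)+\varepsilon$.*

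**Proof:** Put $\rho=\varepsilon/2$ and $\beta=\varepsilon/(4N)$. By Gram–Schmidt we may assume that the given algorithm measures $\langle w,a_i\rangle$ for adaptively chosen orthonormal vectors $a_i$.

Run it on $w^\rho=(w+\rho\bar w)/\sqrt{1+\rho^2}$, where $\bar w$ is an independent copy of $w$. Given $w$ and the earlier answers, $\langle\bar w,a_i\rangle$ is standard Gaussian. The run therefore needs only measurements of the form $\langle w,a\rangle+\rho\zeta$, with fresh $\zeta\sim N(0,1)$.

The vector $w^\rho$ has the law of $w$, and $w-w^\rho$ is isotropic Gaussian with variance at most $\rho^2$ per coordinate. So the expected fitness increases by at most $\rho E\|\langle w,\phi\rangle\|\le\rho$.

Let $J=\lceil5\beta^{-2}\log(1+\rho^{-2})\rceil$. It suffices to prove the following claim, by induction on $j$.

*Claim. Let $w\sim N(\mu,\Sigma)$ with $\Sigma\preceq I$. Let an algorithm make at most $j$ measurements $\langle w,a\rangle+\rho\zeta$, each with $a^T\Sigma a\le1$. Then $jJ$ noisy evaluations suffice to match its expected fitness within $2j\beta$.*

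The case $j=0$ is trivial. For $j\ge1$, condition on the seed of the algorithm, and let $Y=\langle w,a\rangle+\rho\zeta$ be its first measurement. We do not observe $Y$.

Instead, as long as some $x$ satisfies $|\mathrm{Cov}(f(x),Y)|>\beta\sqrt{\mathrm{Var}\,Y}$, we make a noisy evaluation at such an $x$. All moments are conditional on the evaluations made so far. By (1), each evaluation multiplies $\mathrm{Var}\,Y$ by at most $1-\beta^2/5$. As $\rho^2\le\mathrm{Var}\,Y\le1+\rho^2$, there are at most $J$ evaluations.

Let $N(\mu',\Sigma')$ be the resulting posterior, so that $\Sigma'\preceq\Sigma$. Set
$$\sigma^2=\mathrm{Var}\,Y,\qquad \xi=(Y-EY)/\sigma,\qquad c=\mathrm{Cov}(w,\xi).$$
Then $|\langle c,\phi(x)\rangle|\le\beta$ for all $x$, and $w-c\xi$ is independent of $\xi$.

Draw $\zeta$ ourselves, together with an independent $\xi'\sim N(0,1)$. Define
$$w^\circ=w+c(\xi'-\xi),\qquad Y^\circ=EY+\sigma\xi'.$$
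The pair $(w^\circ,Y^\circ)$ has the same conditional law as $(w,Y)$. We give the answer $Y^\circ$ to the algorithm and let it continue on $w^\circ$. Since $|f_w-f_{w^\circ}|\le\beta|\xi-\xi'|$ everywhere, this costs at most $2\beta$ in expectation.

A later measurement satisfies
$$\langle w^\circ,a'\rangle=\langle w,a''\rangle+\text{a known number},\qquad a''=a'-\langle c,a'\rangle a/\sigma .$$
Since $\zeta$ is independent of $w$, for every fixed $a'$ with $a'^T\Sigma a'\le 1$ we have
$$a''^T\Sigma'a''\le\mathrm{Var}\langle w-c\xi,a'\rangle\le a'^T\Sigma'a'\le1 .$$
The continuation is thus an admissible algorithm with $j-1$ measurements for $N(\mu',\Sigma')$. The induction hypothesis applies to it. $\square$

### 2.3 From noisy evaluations to comparisons

**Theorem 3.** *Consider a smooth Gaussian prior with $K<\infty$, a number $\varepsilon\in(0,1/2]$, and an algorithm $B$ making $n\ge1$ noisy evaluations, with output $X_B$. Then some algorithm makes at most $(n/\varepsilon)^C$ comparisons and outputs $\hat X$ with*
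$$P\big(f(\hat X)>f(X_B)+\varepsilon\big)\le\varepsilon .$$
*Both algorithms run on the same $f$, with independent randomness.*

By adding one query, we may assume that $X_B$ is the last point queried. Let $r\ge n$ be an integer larger than a suitable absolute constant, and set
$$R=r^{50},\qquad p=r^{55},\qquad \gamma=r^{-26},\qquad \nu=r^{-140},\qquad \lambda=r^{-180}.$$

Let $\mathcal P$ be the convex set of parameters consistent with the comparisons made so far. Let $\pi$ be the standard Gaussian law conditioned on $\mathcal P$. Given the *past*, meaning all earlier answers and random draws of our algorithm, $w$ has law $\pi$.

The algorithm keeps a ruler $y(t)=a+t(b-a)$, $t\in[0,1]$, with $f(a)\le f(b)$. Initially $a=b$ is any point of $D$. The fitness need not be monotone along a ruler.

**Procedure Locate$(x)$.**

1. If $E_\pi(f(x)-f(y(t)))^2\le\gamma^2$ for some $t\in2^{-p}\mathbb Z\cap[0,1]$, return $y=y(t)$ for the first such $t$. We call $(x,y)$ a *soft pair*.
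2. Otherwise compare $x$ with $a$ and $b$. If $f(x)<f(a)$, replace $a$ by $x$. If $f(x)>f(b)$, replace $b$ by $x$. In both cases report a *record* and stop.
3. Otherwise make $p$ bisection steps from $[t_-,t_+]=[0,1]$, preserving $f(y(t_-))\le f(x)\le f(y(t_+))$. Return $y=y(t_-)$. We call $(x,y)$ a *hard pair*.

Let $[z]$ be a point of $r^{-1}\mathbb Z\cap[-r,r]$ nearest to $z$.

**Algorithm Ruler$(B)$.**

- Perform $R$ runs. In each run:
  - draw $w'$ from the current $\pi$, and put $f'=f_{w'}$;
  - start $B$ with a fresh seed;
  - when $B$ queries $x$, compute $y=\mathrm{Locate}(x)$ and answer $[f'(y)]+\zeta$, with fresh $\zeta\sim N(0,1)$;
  - if Locate reports a record, abandon the run.
- Compare the points $y(i/r)$, $0\le i\le r$, of all the rulers created, and output the best one.

The algorithm makes at most $Cr^{106}$ comparisons.

### 2.4 Analysis of the algorithm

We will show that in a suitable run, the answers given to $B$ are almost the noisy values of a third function $\tilde f$. This function almost agrees with $f'$ on the rulers, and takes its unexplored components from $f$. It is also almost a posterior sample.

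We use two known facts. Let $\pi$ be a standard Gaussian law conditioned on a convex set, and let $w,w'$ be independent with law $\pi$.

**(F1)** If $\xi$ is an affine function with $E_\pi\xi^2>\gamma^2$, then $\pi(|\xi|\le u)\le Cu/\gamma$. This is the Carbery–Wright inequality [3] in degree one.

**(F2)** The law $\pi$ and all its exponential tilts have covariance at most $I$, by the Brascamp–Lieb inequality [2]. Hence $E\langle w-w',u\rangle^2\le2|u|^2$ and $Ee^{\langle w-w',u\rangle}\le e^{|u|^2}$. In particular, for $J$ vectors $u_i$ of norm at most $\sigma$,
$$E\max_i|\langle w-w',u_i\rangle|\le2\sigma\sqrt{\log 2J}.$$

**Lemma 1 (records).** *The expected number of records is at most $Cnr^{38}$.*

**Proof:** Each record increases $f(b)-f(a)$, which never exceeds $2\|f\|$. So the expected number of increases larger than $r^{-38}$ is at most $2r^{38}$.

By (F1), a call reaching step 2 produces a smaller increase with conditional probability at most $Cr^{-38}/\gamma=Cr^{-12}$. There are at most $nr^{50}$ calls. $\square$

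Give depth $0$ to the comparisons of step 2, and depth $i$ to the $i$-th bisection step.

**Lemma 2 (margins).** *With probability at least $1-Cnr^{-9}$, every comparison of depth $i$ made by Locate involves two values that differ by more than $2^{1-i}\nu$.*

**Proof:** Condition on the past before a call that reaches step 2. At depth $i$, the point $x$ is compared with one of $2^i+1$ fixed points of the ruler. Because step 1 failed, (F1) applies to each of them. A union bound gives a failure probability of at most $Cp\nu/\gamma$ for this call. Finally, $nRp\nu/\gamma=nr^{-9}$. $\square$

We now attach some linear algebra to each moment of the execution.

The *vector* of a pair $(x,y)$ is $q=\phi(x)-\phi(y)$. By (1), $|q|\le4$. Let $W$ be the orthogonal complement of the vectors of the hard pairs found so far.

For each ruler created so far, put $\psi(t)=\phi(y(t))$ and consider the $20r^{10}$ vectors
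$$\psi^{(j)}(ir^{-10}),\qquad 0\le j\le19,\quad 0\le i<r^{10}.$$
Let $U$ be the matrix whose columns are these vectors, for all rulers. On $W$, define $\Gamma=\lambda^{-2}P_WUU^TP_W$. Write $W=H\oplus V$, where $H$ corresponds to the eigenvalues of $\Gamma$ larger than $1$ and $V$ to the others.

Every column $u$ of $U$ satisfies $|P_Vu|\le\lambda$. For $j\le2$, the Taylor expansion of $\psi^{(j)}$ in these columns has remainder at most $2(r^{-10})^{18}=2\lambda$. Therefore, on every ruler,
$$|P_V\psi^{(j)}(t)|\le5\lambda\qquad(j=0,1,2).\tag{2}$$

For a given run, take $\mathcal P,\pi,W,H,V$ at the start of the run. Define
$$\tilde w=w'+P_V(w-w'),\qquad \tilde f=f_{\tilde w}.$$

**Lemma 3 (exchange).** *At the start of any given run, the laws of $(\text{past},\tilde w)$ and $(\text{past},w)$ are within $Cnr^{-9}$ in total variation. With probability at least $1-Cnr^{-9}$, we have $|\tilde f-f'|\le\nu$ on all the rulers created so far.*

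**Proof:** Given the past, $w$ and $w'$ are independent with law $\pi$. On a ruler, put $F(t)=\langle w-w',P_V\psi(t)\rangle$. By (2) and (F2), $E\,F^{(j)}(t)^2\le50\lambda^2$ for $j\le2$.

Apply the inequality $\sup u^2\le2\int_0^1(u^2+u'^2)$ to $F$ and to $F'$, and then Markov's inequality. This gives $|F|,|F'|\le\nu$ on all rulers, except with probability $CR\lambda^2/\nu^2=Cr^{-30}$. As $\tilde f-f'=F$ on a ruler, the second assertion follows.

The margins of Lemma 2 also hold for $w'$, with the same probability, because $(\text{past},w')$ has the law of $(\text{past},w)$. Assume that both sets of margins hold, as well as the bounds on $F$ and $F'$. We check that adding $\pm P_V(w-w')$ to either parameter changes no past comparison.

- For a hard pair $(x,y(t_-))$, we have $P_V\phi(x)=P_V\psi(t_-)$. If $x$ was compared with $y(t)$ at depth $i$, then $|t-t_-|\le2^{-i}$. The difference of the two values changes by $|F(t_-)-F(t)|\le2^{-i}\nu$.
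- A record $x$ is joined to $a$ and to $b$ by at most two rulers. The differences change by at most $2\nu$.

Consider the map which exchanges the $V$-components of $w$ and $w'$. We have shown that it sends $(w,w')$ into $\mathcal P^2$, except with probability $Cnr^{-9}$.

This map is an involution and preserves the standard Gaussian measure on $\mathbb R^{2K}$. It therefore preserves the restriction of $\pi\otimes\pi$ to the points of $\mathcal P^2$ whose image is in $\mathcal P^2$. Since $\tilde w$ is one coordinate of the image, the first assertion follows. $\square$

**Lemma 4 (hard pairs).** *Put $s=r^{-300}$. At the start of any given run, $|P_{W^\perp}(w-w')|\le s$ with probability at least $1-Cnr^{-50}$.*

**Proof:** Put $L=r^{100}$. Call a hard pair *degenerate* if its vector is at distance less than $s$ from the span of the vectors of the earlier hard pairs.

Suppose that no pair so far is degenerate. Let $w_1,w_2\in\mathcal P$ satisfy $\|f_{w_1}\|,\|f_{w_2}\|\le L$. The last bisection interval gives $|\langle w_1-w_2,q\rangle|\le\eta:=2L2^{-p}$ for the vector $q$ of every hard pair.

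Let $\rho_i$ be the norm of the projection of $w_1-w_2$ on the span of the first $i$ such vectors. Gram–Schmidt gives $\rho_i\le\rho_{i-1}+(\eta+4\rho_{i-1})/s$, so $\rho_i\le\eta(6/s)^i$. As $i\le r^{51}$ and $p=r^{55}$, we obtain
$$|P_{W^\perp}(w_1-w_2)|\le s.\tag{3}$$

It remains to bound the probability that a given call produces the first degenerate pair $(x,y)$. Take $\pi$ and $W$ just before this call. Draw $w''\sim\pi$, independent of $w$ given the past, and put $f''=f_{w''}$. Except with probability $2/L$, both $\|f\|$ and $\|f''\|$ are at most $L$. In that case (3) gives
$$|f''(x)-f''(y)|\le L2^{-p}+4s+|\langle w''-w,P_Wq\rangle| .$$

If the pair is degenerate, $P_Wq$ belongs to a set of at most $2^p+1$ vectors of norm below $s$, and this set is determined by the past. By (F2) and Markov's inequality, the right-hand side is then at most $Cs\sqrt p\,L$, except with probability $C/L$.

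On the other hand, given the past and $w$, the point $y$ is fixed and failed the test of step 1. By (F1), the left-hand side is that small with probability at most $Cs\sqrt p\,L/\gamma\le C/L$.

So each call produces the first degenerate pair with probability at most $C/L$. Sum over the calls, and apply (3) to $w$ and $w'$. $\square$

On $W$, define
$$T=\sum_{\text{soft pairs}}P_Wqq^TP_W,\qquad S=(I+T)^{-1},$$
and extend $S$ by zero on $W^\perp$.

**Lemma 5 (a quiet run).** *There is a deterministic run index with the following property. With probability at least $1-Cn(\log r)/r$, this run has no record and each of its pairs satisfies*
$$|P_HSq|\le Cr^{-1/2},$$
*where $H$ and $S$ are taken at the start of the run.*

**Proof:** Consider the potential
$$\Phi=\log\det(I+\lambda^{-2}U^TSU)=\log\det\nolimits_W(I+T+\Gamma)-\log\det\nolimits_W(I+T)\ \ge0 .$$

The matrix $S$ is the covariance of a standard Gaussian vector observed exactly along the hard vectors, and with unit noise along the soft ones. A new pair can therefore only decrease $S$, and hence $\Phi$.

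A new column of $U$ increases $\Phi$ by at most $\log(1+4\lambda^{-2})$. So a new ruler increases $\Phi$ by at most $Cr^{10}\log r$.

Let $\Delta$ be the decrease of $\Phi$ caused by the pairs of a run. By Lemma 1, the sum over the $R$ runs of $E\Delta+P(\text{record})$ is at most $Cnr^{48}\log r$. For some run this quantity is thus at most $Cnr^{-2}\log r$. With the stated probability, that run has no record and satisfies $\Delta\le1/r$.

Let $q$ be the vector of one of its pairs. Put $S'=(I+T+\Gamma)^{-1}$ on $W$, extended by zero. The run decreases $\Phi$ at least as much as one noisy observation along $q$ would. By the matrix determinant lemma,
$$\Delta\ge\log\frac{1+q^TSq}{1+q^TS'q}.$$
As $q^TS'q\le16$, we get $q^T(S-S')q\le C/r$.

Put $u=S'q$ and $e=Sq-u$. Then $(I+T)e=\Gamma u$ and $P_Wq=(I+T)(u+e)$. It follows that
$$q^T(S-S')q=u^T\Gamma u+e^T(I+T)e\ge|P_Hu|^2+|e|^2\ge\tfrac12|P_HSq|^2.\qquad\square$$

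**Lemma 6 (the answers are accurate).** *With probability at least $1-Cnr^{-1/5}$, the run of Lemma 5 has no record and each of its pairs satisfies*
$$|\tilde f(x)-\tilde f(y)|\le2r^{-1/4},\qquad |\tilde f(x)-[f'(y)]|\le2r^{-1/4}.$$

**Proof:** We work on the events of Lemmas 3, 4 and 5. We also assume $\|f\|,\|f'\|\le r$, which fails with probability at most $2/r$.

Write $\tilde w-w=h+z$, with $h=P_H(w'-w)$ and $z=P_{W^\perp}(w'-w)$. Then $|z|\le s$. Since $P_Wq=(I+T)Sq$,
$$\tilde f(x)-\tilde f(y)=\big(f(x)-f(y)\big)+\langle z,q\rangle+\langle h,TSq\rangle+\langle h,Sq\rangle.\tag{4}$$
The second term is at most $4s$. We bound the other three.

*First term.* For a hard pair it is at most $r2^{-p}$. For the soft pairs $(x_i,y_i)$ of all runs, step 1 of Locate gives
$$E\sum_i(f(x_i)-f(y_i))^2\le nR\gamma^2=nr^{-2}.$$
Hence this sum is at most $1/r$, except with probability $n/r$.

*Third term.* By Lemma 3, the same bound holds for $\tilde f$ on the soft pairs of the earlier runs, except with probability $Cn/r$. For each of these pairs,
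$$\langle h,q_i\rangle=\big(\tilde f(x_i)-\tilde f(y_i)\big)-\big(f(x_i)-f(y_i)\big)-\langle z,q_i\rangle .$$
Thus $h^TTh=\sum_i\langle h,q_i\rangle^2\le C/r$. Moreover $(Sq)^TT(Sq)\le q^TSq\le16$. The Cauchy–Schwarz inequality gives $|\langle h,TSq\rangle|\le Cr^{-1/2}$.

*Fourth term.* The vector $q$ depends on $w$ and $w'$, so we need a uniform bound.

We first discretize $y$. By (F2), $E|h|^2\le2E\dim H\le Cr^{60}$. So $|h|\le r^{31}$, except with probability $Cr^{-2}$. Round the parameter of $y$ on the ruler to a multiple of $r^{-40}$, and call $q^\circ$ the resulting vector. This changes the fourth term by at most $2r^{-9}$, and we still have $|P_HSq^\circ|\le Cr^{-1/2}$.

Now condition on the past before the run, on the seed of $B$, and on the noises $\zeta$ of the run. The pair $(w,w')$ still has law $\pi\otimes\pi$. Each query of $B$ is determined by the earlier rounded values, and each of these takes at most $2r^2+1$ values. So $q^\circ$ lies in a fixed set of at most $e^{Cn\log r}$ vectors.

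Apply (F2) to those of the vectors $P_HSq^\circ$ whose norm is at most $Cr^{-1/2}$. The expected maximum of $|\langle w'-w,P_HSq^\circ\rangle|$ over them is at most $C\sqrt{n(\log r)/r}$. This maximum is therefore at most $r^{-1/4}$, except with probability $C\sqrt{n\log r}\,r^{-1/4}$.

Altogether, (4) is at most $r^{-1/4}+Cr^{-1/2}$ in absolute value. Finally, $|\tilde f(y)-[f'(y)]|\le\nu+1/r$. $\square$

**Proof of Theorem 3:** Consider the run of Lemma 5. Consider also an *ideal* run of $B$, with the same seed, which receives noisy evaluations of $\tilde f$ and outputs $\tilde X$.

Condition on the past, on $w$ and $w'$, and on the seed. In both runs, each answer is Gaussian with variance $1$, and its mean is determined by the earlier answers. Couple the answers maximally, one after the other. When the two means differ by at most $2r^{-1/4}$, the answers differ with probability at most $r^{-1/4}$.

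By Lemma 6, except with probability $Cnr^{-1/5}$, the two runs coincide and
$$\tilde f(\tilde X)\ge\min_t\tilde f(y(t))-2r^{-1/4},$$
where $y(\cdot)$ is the ruler at the start of the run.

Given the past and $\tilde w$, the ideal run is an ordinary run of $B$ on $\tilde f$. By Lemma 3, the law of $(\text{past},\tilde w,\tilde X)$ is therefore within $Cnr^{-9}$ of that of $(\text{past},w,X_B)$. Hence, except with probability $Cnr^{-1/5}$,
$$f(X_B)\ge\min_tf(y(t))-2r^{-1/4}.$$

The final selection ensures $f(\hat X)\le\min_tf(y(t))+\|f\|/r$. We conclude that
$$P\big(f(\hat X)>f(X_B)+3r^{-1/4}\big)\le Cnr^{-1/5}.$$
Take $r=\lceil C(n/\varepsilon)^5\rceil$ with $C$ large enough. $\square$

### 2.5 Proof of Theorem 1

Assume first $K<\infty$. Theorem 2 with accuracy $\varepsilon/2$ provides an algorithm $B$. Apply Theorem 3 to $B$ with accuracy $\delta$. Since $E\sup f^2\le5$, the Cauchy–Schwarz inequality gives
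$$Ef(\hat X)\le Ef(X_B)+\delta+2\sqrt{5\delta}.$$
It suffices to take for $\delta$ a small multiple of $\varepsilon^2$. None of the parameters depends on $K$.

For an infinite series, write $f=f_K+\tau_K$, where $f_K$ is the truncated series. Then $E\|f_K\|\le1$ and $E\|\tau_K\|\to0$. The given algorithm can be run on $f_K$ by adding a private copy of $\tau_K$. This changes its expected fitness by at most $E\|\tau_K\|$.

Build the comparison-based algorithm for $f_K$, and run it on $f$. If the margins of Lemma 2 hold for $f_K$ and $\|\tau_K\|<2^{-p}\nu$, then Locate receives the same answers from $f$ as from $f_K$. The final selection is then made among the same points, so the fitness reached changes by at most $\|\tau_K\|$.

For $K$ large, this fails with probability at most $Cnr^{-9}+\delta\le2\delta$. The additional expected loss is at most $C\sqrt\delta$, which is absorbed by the choice of $\delta$. $\square$

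## 3 Examples

### 3.1 Random landscapes in high dimension

In fixed dimension, grid search already needs only polynomially many comparisons in $1/\varepsilon$. The content of Theorem 1 is that the exponent does not depend on $d$.

**Corollary.** *For each $d\ge2$, let $f_d$ be a Gaussian process with $C^{20}$ paths on a compact convex subset of $\mathbb R^d$. Assume that $E\|f_d\|$ is bounded by a polynomial in $d$, and fix $c>0$. Any expected fitness reached with polynomially many exact values, gradients and Hessians is reached within $d^{-c}$ with polynomially many comparisons.*

**Proof:** A gradient or a Hessian consists of at most $d^2$ linear measurements. Rescale $f_d$ and apply Theorem 1. $\square$

By Dudley's entropy bound, the assumption holds for the squared-exponential kernel on $[0,1]^d$ with length scales at least $1/d$. It also holds for mixed spin glasses of bounded degree on the unit ball. The corollary itself requires neither stationarity nor isotropy.

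### 3.2 A smooth non-Gaussian prior

**Proposition.** *On the unit ball of $\mathbb R^d$ there is a prior with $\|f\|\le C$ for which one exact value reveals the minimizer, while every algorithm making $M$ comparisons satisfies*
$$E[f(\hat X)-\min f]\ge1-(2M+1)e^{-d/8}.$$

**Proof:** Let $v$ be uniform on $\{\pm d^{-1/2}\}^d$, and let $c$ be an injective map from this set to $[0,1]$. Fix a $C^\infty$ function $\chi$ which vanishes on $(-\infty,1/2]$, increases afterwards, and satisfies $\chi(1)=1$. Put $f(x)=c(v)-\chi(\langle x,v\rangle)$. The value $f(0)$ determines the minimizer $v$.

Fix the seed of a comparison-based algorithm. Consider the at most $2M+1$ points which it compares or outputs when every answer is a tie. By Hoeffding's inequality, each of them satisfies $\langle x,v\rangle>1/2$ with probability at most $e^{-d/8}$. If none does, all the answers are indeed ties and the loss is $1$. $\square$

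## 4 Conclusion

The results of [5] recommend comparisons when the fitness may be distorted. We have shown that under a smooth Gaussian prior they lose at most a polynomial, for a given additive accuracy, even when the fitness is not distorted. More precisely:

- exact linear measurements can be replaced by polynomially many noisy values (Theorem 2);
- noisy values can be replaced by polynomially many comparisons, with a guarantee on the same realization of the fitness (Theorem 3);
- smoothness alone does not give this equivalence (section 3.2).

The result is qualitative. The exponent obtained in Theorem 1 is in the thousands, and the order of smoothness was not optimized. We give no bound on computing time.

Questions left open include (i) rough priors and discrete domains, (ii) log-concave priors, such as uniform priors on convex sets of parameters, (iii) a dependence on $\log(1/\varepsilon)$ in place of $1/\varepsilon$ for analytic priors, and (iv) the best exponent.
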